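# The Sample Complexity of Entropy Estimation under Pitman–Yor Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many observations are needed to learn the Shannon entropy $H$ of a distribution drawn from a Pitman–Yor process whose discount $d$ and concentration $\alpha$ are unknown. For the Dirichlet process, counting coincident pairs gives the familiar answer $e^{H/2}$. We show that this square-root rule fails once the tail must also be learned. In the limit of high entropy, the necessary and sufficient sample size is
$$N^*=\frac{1}{(1-d)^3}+\frac{\alpha^{2/3}}{1-d},$$
which ranges from $e^{2H/3}$ for exponential tails down to $H^3$ for pure power laws. We find the optimal error at every larger sample size, and we prove that the Pitman–Yor Mixture (PYM) estimator of Archer, Park and Pillow attains it whenever its tail prior is bounded above and below. When $N^*\ll N\ll\alpha$ and $d$ stays away from zero, we obtain the exact limit law and show that credible intervals have nominal coverage. Finally, on data with pairs but no triples, PYM inflates the square-root estimate by a constant factor, about $1.092$ for its default prior.

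**Keywords:** entropy, Bayesian estimation, Pitman–Yor process, sample complexity, coincidences, undersampled regime

## 1 Introduction

Entropy is often estimated from samples in which most symbols never appear. Bayesian estimators cope with this by using a prior to extrapolate from the observed symbols to the unobserved ones. A basic question about any such estimator is how much data the extrapolation requires when the model behind it is correct.

For Dirichlet-type priors the answer is well known. Coincidences begin after about $e^{H/2}$ draws, and their number determines the entropy (Ma, 1981; Nemenman, 2011). Archer, Park and Pillow (2014) enlarged the model to allow power-law tails. Their PYM estimator mixes Pitman–Yor processes over the expected entropy $h$ and a tail parameter $\gamma\in[0,1]$, where $\gamma=0$ gives the Dirichlet process and $\gamma=1$ gives a pure power law. They studied when the estimate is finite and how it behaves as $N\to\infty$ for a fixed distribution. Neither question reveals when the estimate first becomes accurate.

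We show that the threshold is
$$N^*\asymp(1+\gamma h)^3+(1+\gamma h)\,e^{\frac23(1-\gamma)h}. \tag{1}$$
No estimator is consistent at or below it, and PYM is consistent above it. The square-root rule is therefore exponentially too optimistic for $\gamma<1/4$, where the default PYM prior puts over 96% of its weight. It is exponentially too pessimistic for $\gamma>1/4$. At $\gamma=1$, a number of samples polynomial in the entropy is enough.

Section 2 reviews earlier work, and Section 3 describes the model and the estimator. Section 4 gives the threshold, the optimal rate and the limit law. Section 5 describes PYM below the threshold. Proofs are in the appendices.

## 2 Entropy Estimation from Coincidences

### 2.1 Distribution-free methods

Over all distributions on $k$ symbols, the sample complexity of entropy estimation is $k/\log k$ (Valiant and Valiant, 2011; Jiao et al., 2015; Wu and Yang, 2016). On infinite alphabets no rate holds in general (Antos and Kontoyiannis, 2001). Mesner (2025) obtains the rate $N^{-1/2}$ for tails of order $i^{-2}$ or lighter, which corresponds to $d\le1/2$.

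The exponent $2/3$ is familiar from problems that hinge on triple collisions, such as estimating the Rényi entropy of order three (Acharya et al., 2017). Part of our lower bound uses a device from that literature: comparing two models with the same rate of pairs (see also Valiant, 2011).

### 2.2 The square-root rule

If $\Delta$ pairs of draws coincide, Ma's estimate for a uniform distribution is asymptotically
$$\hat H_{\rm Ma}=\log\frac{N^2}{2\Delta}.$$
The estimator of Nemenman, Shafee and Bialek (2002) has the same form, plus Euler's constant, when coincidences are numerous but sparse (Nemenman, 2011).

The work closest to ours is that of Hernández, Roman and Nemenman (2022). They approximate PYM in the range $e^{H/2}<N<e^H$ and find, analytically and numerically, that it responds to the dispersion of coincidences as well as to their number. They give no threshold, error rate or lower bound.

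### 2.3 Inference for Pitman–Yor parameters

The asymptotics of estimating $(d,\alpha)$ are studied by Franssen and van der Vaart (2022), Koriyama et al. (2026) and Balocchi et al. (2026). Ascolani et al. (2026) let $\alpha$ grow sublinearly in $N$, and Bercu et al. (2026) prove limit theorems for the counts when $\alpha\propto N$. These works keep the tail exponent fixed and $\alpha=O(N)$. The threshold (1) always lies outside that range, since it has $\alpha\gg N$ or $d\to1$. Our bounds must therefore be uniform in both parameters.

## 3 Pitman–Yor Priors and the PYM Estimator

### 3.1 The sampling model

Let $0\le d<1$ and $\alpha\ge0$, not both zero, and write
$$b=1-d,\qquad s=1/b,\qquad a=\alpha+1,\qquad \theta=(b,\alpha).$$
Under $P_\theta$ we draw $\pi\sim{\rm PY}(d,\alpha)$ and then draw $X_1,X_2,\dots$ independently from $\pi$. The target is the random quantity $H=-\sum_i\pi_i\log\pi_i$.

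Symbol names carry no information, so the data $\mathbf X$ are the partition of the first $N$ draws into groups of equal symbols. We use the following notation:

- $\mathcal F_n$ is generated by the partition of the first $n$ draws.
- $K_n$ is the number of distinct symbols among them, and $K=K_N$.
- $m_j(n)$ is the number of symbols seen exactly $j$ times among them.
- $J_n$ is the number of times $X_{n+1}$ occurs among them.
- $c_j=\#\{n<N:J_n=j\}$ is the number of symbols seen more than $j$ times in $\mathbf X$.

We use several standard facts (Pitman, 1996, 2006). Given $\mathcal F_n$, the next draw is a specified symbol seen $j\ge1$ times, or is new, with respective probabilities
$$\frac{j-1+b}{\alpha+n},\qquad \frac{\alpha+K_nd}{\alpha+n}. \tag{2}$$
Hence the evidence is
$$p(\mathbf X\mid\theta)=\frac{\prod_{l=1}^{K-1}(\alpha+ld)\prod_{j\ge1}(j-1+b)^{c_j}}{\prod_{n=1}^{N-1}(\alpha+n)}. \tag{3}$$
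The weight $\pi_{X_{n+1}}$ is ${\rm Beta}(b,a-b)$ marginally, and it is ${\rm Beta}(J_n+b,\,a+n-J_n-b)$ given $\mathcal F_{n+1}$. The ranked weights are $\mathcal F_\infty$-measurable.

### 3.2 Known parameters

Let $\psi_k$ denote the polygamma functions. Archer et al. (2014) show that $\mathbb EH=h:=\psi_0(a)-\psi_0(b)$, and their variance formula gives $\operatorname{var}H\le2s/a$. For symbol counts $n_1,\dots,n_K$, they find the posterior mean
$$\hat H_\theta=\psi_0(a+N)-\frac{(\alpha+Kd)\psi_0(b)+\sum_i(n_i-d)\psi_0(n_i+b)}{\alpha+N}.$$
We use it in a sequential form. Its one-step variation was studied by Martínez and Santibáñez (2023).

**Proposition 1.** *Let $\ell=\sum_{n=1}^N(\alpha+n)^{-1}$. Then*
$$\hat H_\theta=h+\ell-A,\qquad A=\frac1{\alpha+N}\sum_{n=0}^{N-1}\big[1+\psi_0(J_n+b)-\psi_0(b)\big]. \tag{4}$$
*Moreover $A\ge0$, $\mathbb EA=\ell$, and $\mathbb E(H-\hat H_\theta)^2\le2s^2/(\alpha+N)$.*

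### 3.3 The PYM estimator

Split $h=u+v$, where $u=\psi_0(1)-\psi_0(b)$ and $v=\psi_0(a)-\psi_0(1)$. The tail parameter is $\gamma=u/h$, and
$$s-1\le u\le s,\qquad \log a\le v\le1+\log a. \tag{5}$$
For a weight function $q$ on $[0,1]$, the PYM prior is the improper measure
$$d\Pi=q(\gamma)\,d\gamma\,dh=\frac{q(\gamma)}h\,du\,dv=\frac{q(\gamma)}{h}\,\psi_1(b)\psi_1(a)\,db\,da. \tag{6}$$
The estimator $\hat H_{\rm PYM}$ is the average of $\hat H_\theta$ under the posterior, which is proportional to $p(\mathbf X\mid\theta)\,d\Pi$. The default weight is $q(\gamma)=e^{-10/(1-\gamma)}$.

## 4 Sample Complexity of PYM

Throughout this section, limits are taken along an arbitrary sequence of pairs $(N,\theta)$ with $h\to\infty$. Equivalently, $as\to\infty$. Define
$$N^*=s^3+s\alpha^{2/3},\qquad \tau=\frac{bN^3}{(\alpha+N)^2},\qquad \mu=\Big(1+\frac Na\Big)^{-b},\qquad \epsilon^2=s^2\Big(\frac\mu\tau+\frac1N\Big).$$
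Formula (1) follows from (5). Up to constants, $\mu$ is the expected unseen probability mass. If $N=O(N^*)$ then $\mu\asymp1$. It follows that $\epsilon\asymp1$ when $N\asymp N^*$, and that $\epsilon\to0$ exactly when $N/N^*\to\infty$.

The origin of the threshold is easiest to see for $N\ll\alpha$, where
$$m_2\approx\frac{bN^2}{2\alpha},\qquad m_3\approx\frac{b(1+b)N^3}{6\alpha^2},\qquad h\approx\log\frac\alpha b+\big[\log b-\psi_0(b)\big].$$
Pairs determine the first term of $h$. The bracket is of order $s$, so finding it requires $b$ to relative accuracy $1/s$. That takes about $s^2$ triples.

We assume one of two conditions on the prior.

- **(Q1)** $q$ is bounded above and below by positive constants.
- **(Q2)** $q$ is continuous on $[0,1]$, $\liminf q(\gamma)>0$ at the true $\gamma$, and $N=O(\alpha)$.

For each fixed $\gamma<1$, condition (Q2) covers the default prior on a range of $N$ that extends far beyond $N^*$.

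**Theorem 1.** *Suppose that $N/N^*\to\infty$ and that (Q1) or (Q2) holds. Then*
$$\hat H_{\rm PYM}-H=O_P(\epsilon).$$

The matching lower bound is local. Call a sequence $\theta'$ a *neighbor* of $\theta$ if $|s'-s|+|\log(a'/a)|=O(1)$ and $\epsilon'\asymp\epsilon$. Primes mark quantities computed at $\theta'$. A neighbor has $h'=h+O(1)$ and $\gamma'=\gamma+O(1/h)$.

**Theorem 2.** *Let $T=T(\mathbf X)$ be any estimator.*

*(a) If $N\ge N^*$, then $T-H=o_P(\epsilon)$ fails at some neighbor of $\theta$.*

*(b) If $N=O(N^*)$, then $T-H=o_P(1)$ fails at some neighbor of $\theta$.*

*(c) If $N=o(N^*)$, then for every fixed $\delta<\infty$ some neighbor has $\limsup P_{\theta'}(|T-H|>\delta)\ge1/2$.*

So under (Q1), PYM is consistent as soon as any method is, and it has the optimal rate at all larger sample sizes. In the sparse regime we can also give the constant.

**Theorem 3.** *Suppose that $N/N^*\to\infty$, $N/\alpha\to0$, $\liminf d>0$, and (Q2) holds. Put*
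$$\sigma^2=\frac{6(1+b)\,(b\psi_1(b)-1)^2}{\tau}.$$
*Then $(\hat H_{\rm PYM}-H)/\sigma$ converges in law to $\mathcal N(0,1)$. The posterior law of $(H-\hat H_{\rm PYM})/\sigma$ converges weakly, in probability, to the same limit. In particular, equal-tailed credible intervals have asymptotically nominal coverage under $P_\theta$.*

For fixed $\gamma\in(0,1)$ this variance simplifies to $\sigma^2\sim6\alpha^2/((1-d)^3N^3)$.

## 5 PYM Below the Threshold

When there are no triples, the data do not locate $\gamma$, and the prior supplies it. The next result is deterministic.

**Theorem 4.** *Let $q\not\equiv0$ be continuous with $q(\gamma)\le C(1-\gamma)^2$. Consider datasets in which $\Delta\ge1$ symbols occur twice and the others occur once. If $N\to\infty$ and $\Delta^2\log N=o(N)$, then*
$$\frac{\hat H_{\rm PYM}}{\hat H_{\rm Ma}}\to\kappa_q:=\frac{\int_0^1q(\gamma)(1-\gamma)^{-2}\,d\gamma}{\int_0^1q(\gamma)(1-\gamma)^{-1}\,d\gamma}>1.$$
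*For the default prior, $\kappa_q=e^{-10}\big/\big(10\int_1^\infty e^{-10t}t^{-1}dt\big)\approx1.092$.*

For example, let $\pi$ be uniform on $k$ symbols or drawn from ${\rm DP}(k)$, and suppose that
$$k^{1/2}\ll N\ll k^{2/3}(\log k)^{-1/3}.$$
The expected number of triples is $O(N^3/k^2)\to0$. Also $2k\Delta/N^2\to1$ in probability, by Chebyshev's inequality (Lemma 2 gives the variance for the Dirichlet process). Hence $\hat H_{\rm Ma}=\log k+o_P(1)$, while
$$\hat H_{\rm PYM}/H\to\kappa_q\quad\text{in probability.}$$
The error of PYM thus grows in proportion to the entropy, on data where the square-root estimate has bounded error.

## 6 Conclusion

An unknown tail parameter makes triples, rather than pairs, the coincidences that determine the entropy. This raises the cost for light tails from $e^{H/2}$ to $e^{2H/3}$, while the heaviest tails cost only $H^3$. A single PYM prior adapts to all of these cases.

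Theorems 1–3 concern distributions drawn from the model, and they do not address misspecified tails. They measure error in probability, because PYM is not finite on samples without coincidences. For the default prior, which vanishes at $\gamma=1$, we have proved the upper bound only under (Q2).

## Appendix A. Moments of the Pitman–Yor Sample

Constants may depend on $q$ and on the sequence, but not on the position in it. Inequalities are asserted sufficiently far along the sequence. We use
$$\frac1t+\frac1{2t^2}<\psi_1(t)<\frac1t+\frac1{t^2},\qquad \psi_1(t+1)<\frac1t,\qquad s^2\le\psi_1(b)\le2s^2.$$
In particular, $|\psi_0(j+b')-\psi_0(j+b)|\le2|s'-s|$ for $j\ge0$. For a second parameter $\theta'$, put
$$x=\log\frac{b'}b,\qquad y_n=\log\frac{\alpha'+n}{\alpha+n},\qquad w=y_1=\log\frac{a'}a,\qquad Z=\frac{p(\mathbf X\mid\theta')}{p(\mathbf X\mid\theta)}.$$

### A.1 The posterior mean

**Proof of Proposition 1.** Induction on $n$ gives
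$$(n-d)\psi_0(n+b)=n-d\psi_0(b)+\sum_{j=0}^{n-1}\psi_0(j+b).$$
This yields (4), and $\mathbb E\hat H_\theta=h$ gives $\mathbb EA=\ell$.

By (4), the martingale $\mathbb E[H\mid\mathcal F_n]$, which converges to $H$ in $L^2$, has increments
$$\delta_n=-\frac{\psi_0(J_n+b)-\mathbb E[\psi_0(J_n+b)\mid\mathcal F_n]}{a+n}. \tag{7}$$
Also,
$$\psi_0(J_n+b)-\psi_0(a+n)=\mathbb E[\log\pi_{X_{n+1}}\mid\mathcal F_{n+1}]. \tag{8}$$
For $n\ge N$, the conditional law of $\pi_{X_{n+1}}$ given $\mathbf X$ does not depend on $n$. Summing the conditional variances of (7) therefore gives
$$\operatorname{var}(H\mid\mathbf X)\le\frac{\operatorname{var}(\log\pi_{X_{N+1}}\mid\mathbf X)}{\alpha+N}. \tag{9}$$
The numerator has mean at most $\psi_1(b)-\psi_1(a)\le2s^2$. ∎

Equation (4) also gives
$$\hat H_{b,\alpha'}-\hat H_{b,\alpha}=\psi_0(a'+N)-\psi_0(a+N)+A\,\frac{\alpha'-\alpha}{\alpha'+N}, \tag{10}$$
$$-\partial_b\hat H_{b,\alpha}=\frac{(\alpha+K)\psi_1(b)+\sum_{j\ge1}c_j\psi_1(j+b)}{\alpha+N}\le\psi_1(b). \tag{11}$$

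**Lemma 1.** *If each probability in (2) under $\theta'$ is at most $\kappa$ times its value under $\theta$, then*
$$\mathbb E_\theta\operatorname{var}_{\theta'}(H\mid\mathbf X)\lesssim\frac{\kappa(s+s')^2}{\alpha'+N}.$$

**Proof.** Apply (9) at $\theta'$ and condition on the next draw. The numerator is at most $\psi_1(b')+\kappa\operatorname{var}_\theta(\psi_0(J_N+b')\mid\mathbf X)$. By (8), $\operatorname{var}_\theta\psi_0(J_N+b)\le2s^2$. Replacing $b$ by $b'$ moves this variable by at most $2|s'-s|$. ∎

### A.2 Counts and divergences

**Lemma 2.** *Let $\mu_n=P_\theta(J_n=0)$. Then $\mu_n\asymp(1+n/a)^{-b}$, and $P_\theta(J_n\ge j)\le b(n/a)^j$ for $j\ge1$. Moreover,*
$$\mathbb Em_1(n)=n\mu_{n-1},\qquad \mathbb Em_2(n)=\binom n2\frac{b\,\mu_{n-2}}{\alpha+n-1},\qquad \mathbb EK_n\lesssim n\Big(1+\frac na\Big)^{-\min(b,2/3)}.$$
*For $j=1,2$ and $n\ge5$,*
$$\operatorname{var}m_j(n)\le\mathbb Em_j(n)+O(b/a+1/n)\,(\mathbb Em_j(n))^2.$$

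**Proof.** Write $(t)_j$ for the rising factorial. The variable $J_n$ is beta-binomial, so
$$\mu_n=\prod_{k=1}^n\Big(1-\frac b{\alpha+k}\Big),\qquad P(J_n\ge j)\le\binom nj\frac{(b)_j}{(a)_j}.$$
Since $b/a\to0$, the first two claims follow. The bound on $\mathbb EK_n=\sum_{k<n}\mu_k$ follows from $(a+n)/(a+k)\le(1+n)/(1+k)$.

By (2) and exchangeability, a given $j$-set is a block with probability $(b)_{j-1}(\alpha+d)_{n-j}/(a)_{n-1}$. This gives the two means. Two given disjoint $j$-sets are both blocks with probability $(b)_{j-1}^2(\alpha+d)(\alpha+2d)_{n-2j}/(a)_{n-1}$. The ratio of this probability to the square of the previous one is
$$\frac{\Gamma(\alpha+d+1)\Gamma(\alpha+d)}{\Gamma(\alpha+2d)\Gamma(\alpha+1)}\cdot\frac{\Gamma(\alpha+2d+n-2j)\Gamma(\alpha+n)}{\Gamma(\alpha+d+n-j)^2}.$$
The logarithms of the two factors are second differences of $\log\Gamma$. They are at most $b\psi_1(a-b)=O(b/a)$ and $4\psi_1(n-4)=O(1/n)$, respectively. ∎

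**Lemma 3.** *Let ${\rm KL}=-\mathbb E_\theta\log Z$, and suppose that $x$ and $w$ are bounded. With $D=1+N/a$,*
$${\rm KL}\lesssim D\Big[\frac{bN^2}a(x-w)^2+\frac{bN^3}{a^2}(x^2+w^2)\Big].$$
*If $\alpha'=\alpha$ and $b\to0$, then also ${\rm KL}\lesssim bN\mu x^2$.*

**Proof.** Use the chain rule, and bound the divergence of each step by $\sum(p-p')^2/p'$, summed over the outcomes in (2).

Under $\theta'$, a new symbol has probability at least $(a'-b')/(a'+N)\gtrsim1/D$. By Cauchy–Schwarz, its term is at most a constant times $D$ times the sum of the other terms. Each other term is $\lesssim p\log^2(p'/p)$. The log ratio equals $x-y_n$ when $J_n=1$, and its modulus is at most $|x|+|w|$ when $J_n\ge2$.

We have $|y_n-w|\lesssim|w|\min(1,n/a)$, so $(x-y_n)^2\lesssim(x-w)^2+w^2n/a$. Summing over $n$, with the bounds on $P(J_n\ge j)$ from Lemma 2, proves the first claim.

In the second case, (2) bounds the divergence of a step directly by
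$$\frac{(b-b')^2K_n}{\alpha+n}\Big(\frac1{b'}+\frac1{d'}\Big)\lesssim\frac{bx^2K_n}{n}.$$
By Lemma 2, $\sum_{n<N}\mathbb EK_n/n\lesssim\sum_{n<N}\mu_n\lesssim N\mu$. ∎

Since $\mathbb E(\log Z)^+\le\mathbb EZ=1$, we always have
$$\mathbb E_\theta(\log Z)^-\le{\rm KL}+1. \tag{12}$$

## Appendix B. Proof of Theorem 1

We use the method of tests and prior mass (Le Cam, 1973; Ghosal et al., 2000). Here it loses a small power of $D$. We recover that loss by testing on an initial part of the sample and then using concavity in $b$.

Assume $N/N^*\to\infty$, and set
$$n_0=\min(N,\lfloor a+s^2\rfloor),\qquad B=\frac N{n_0},\qquad z=\frac{n_0}{\alpha+n_0},\qquad \lambda_j=bn_0z^j\quad(j=1,2).$$
If $n_0=N$, then $\lambda_2=\tau\gg s^2$ and $D=O(1)$. Otherwise $n_0\ge a$ and $\lambda_2\asymp bn_0\asymp a/s+s$. Using $N\ge s^3$, we obtain in all cases
$$\lambda_2\to\infty,\qquad \lambda_2\gtrsim s,\qquad (1+n_0/a)^b=O(1),\qquad B\le D\lesssim B^3, \tag{13}$$
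and $a\le D^2$ whenever $a<s^2$.

We describe $\theta'$ by $x$ and $y=y_{n_0}$, and we write
$$R=\max(|x|,|y|),\qquad \rho=Re^R,\qquad V=\frac{s}{h\sqrt{\lambda_1\lambda_2}},\qquad g(r)=\min(r,r^2).$$

### B.1 Concentration of the posterior

**Lemma 4.** $\big(\int Z\,d\Pi\big)^{-1}=O_P(D^6/V)$.

**Proof.** Let $\mathcal P$ be the set of admissible $\theta'$ with
$$|w|\le D^{-3}\lambda_2^{-1/2},\qquad |x-w|\le D^{-3}\lambda_1^{-1/2}.$$
Since $as\to\infty$, at most one of the constraints $b'\le1$ and $a'\ge1$ meets this parallelogram. So at least half of it is admissible.

On $\mathcal P$ we have $\gamma'-\gamma\to0$, and the density of (6) in $(x,w)$ is $\asymp s/h$. Hence $\Pi(\mathcal P)\gtrsim D^{-6}V$. Also $bN^2/a\le D^3\lambda_1$ and $bN^3/a^2\le D^5\lambda_2$, so Lemma 3 gives ${\rm KL}=O(1)$ on $\mathcal P$. Now apply Jensen's inequality to the average of $Z$ over $\mathcal P$, and use (12). ∎

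**Lemma 5.** *Let $\chi=(|x-y|-z|y|e^{|y|})_+$. For every $\eta>0$ there is an event $G\in\mathcal F_N$ with $P_\theta(G)\ge1-\eta$ such that, for all $\theta'$,*
$$P_{\theta'}(G)\le C_\eta\exp\{-c\lambda_2g(R)-c\lambda_1g(\chi)\}.$$

**Proof.** For $j=1,2$, with sums over $3n_0/4\le n<n_0$, define
$$Y_j=\sum_n\mathbf 1\{J_n=j\},\qquad \Lambda_j=\sum_n\frac{(j-1+b)\,m_j(n)}{\alpha+n}.$$
Then $\Lambda_j$ is the compensator of $Y_j$, so $\mathbb E(Y_j-\Lambda_j)^2\le\mathbb E\Lambda_j$. Lemma 2 and (13) give $\mathbb E\Lambda_j\asymp\lambda_j$ and $\Lambda_j/\mathbb E\Lambda_j\to1$ in $L^2$. For a large constant $M$ we may therefore take
$$G=\big\{Y_j\ge c\lambda_j\ \text{ and }\ |\log(Y_j/\Lambda_j)|\le M\lambda_j^{-1/2},\ \ j=1,2\big\}.$$

Under $\theta'$, the variable $\exp\{tY_j-(e^t-1)\Lambda_j'\}$ has mean at most one. Taking $t=\pm r$ gives
$$P_{\theta'}\big(Y_j\ge c\lambda_j,\ |\log(Y_j/\Lambda_j')|\ge r\big)\le2e^{-c\lambda_jg(r)/3}. \tag{14}$$

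Next we compare the compensators. We can write
$$\log(\Lambda_1'/\Lambda_1)=x-\bar y_1,\qquad \log(\Lambda_2'/\Lambda_2)=\beta x-\bar y_2.$$
Here $\beta x=\log\frac{1+b'}{1+b}$ with $0\le\beta\le\frac12$, and $\bar y_j$ lies between the extreme values of $y_n$ in the window. From $y_n=\int_\alpha^{\alpha'}dt/(t+n)$ we get
$$|y|\le|\bar y_j|\le\tfrac43|y|,\qquad |\bar y_j-y|\le z|y|e^{|y|}.$$

Let $r_0$ be the larger modulus of the two log ratios. Then $|y|\le r_0+|x|/2$ and $|x|\le r_0+4|y|/3$, so $r_0\ge R/7$. The first log ratio also has modulus at least $\chi$.

On $G$, replacing $\Lambda_j$ by $Y_j$ changes a log ratio by at most $M\lambda_j^{-1/2}$. Moreover,
$$\lambda\,g\big((r-M\lambda^{-1/2})_+\big)\ge\lambda g(r)/4-M^2.$$
Since $\lambda_1\ge\lambda_2$, inequality (14) bounds $P_{\theta'}(G)$ by both $C_\eta e^{-c\lambda_2g(R)}$ and $C_\eta e^{-c\lambda_1g(\chi)}$. Take the geometric mean of these bounds. ∎

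**Lemma 6.** *Let $\Omega=1+\sqrt{\lambda_2}\,\rho+\sqrt{\lambda_1}\,|x-y|$. The posterior is proper with probability tending to one, and $\mathbb E[\Omega^k\mid\mathbf X]=O_P(D^{11})$ for each fixed $k$.*

**Proof.** We have $\mathbb E_\theta[\mathbf 1_G\int\Omega^kZ\,d\Pi]=\int\Omega^kP_{\theta'}(G)\,d\Pi$. By Lemma 4, it suffices to bound this integral by $O(D^5V)$. We split it using the set
$$\mathcal E=\{\alpha'<n_0,\ R\ge1/8\}.$$

*Outside $\mathcal E$.* Here $h'\ge1$ and $a/a'\le2D^2e^R$. There are three cases.

- If $\alpha'\ge n_0$, then $a'\to\infty$ and $a\le\alpha+n_0\le2e^Ra'$.
- If $R<1/8$ and $a<s^2$, then $s'\to\infty$ and $a\le D^2$.
- If $R<1/8$ and $a\ge s^2$, then $a\to\infty$ and $\alpha+n_0\le3a$, so $a'\ge5a/8$.

By (5),
$$\frac{s'/h'}{s/h}\asymp\frac{1+b\log a}{1+b'\log a'}\le e^R+\frac a{a'}.$$
The prior density in $(x,y)$ is therefore
$$\lesssim\frac{s'}{h'}\Big(1+\frac{n_0}{a'}\Big)\lesssim D^5e^{2R}\,\frac sh.$$

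Now $\Omega\le1+2\sqrt{\lambda_2}\rho+\sqrt{\lambda_1}\chi$ and $\lambda_2\to\infty$. So half of the exponent in Lemma 5 absorbs the factor $\Omega^ke^{2R}$. What remains is $D^5s/h$ times
$$\iint e^{-c\lambda_2g(|y|)-c\lambda_1g(\chi)}\,dx\,dy\lesssim\int\big(\lambda_1^{-1/2}+z|y|e^{|y|}\big)e^{-c\lambda_2g(|y|)}\,dy\lesssim\frac1{\sqrt{\lambda_1\lambda_2}}+\frac z{\lambda_2}.$$
As $z/\lambda_2=1/\lambda_1$, this region contributes $O(D^5V)$.

*Inside $\mathcal E$.* Here $e^R\ge1/(2z)$, so
$$\alpha+n_0=s\lambda_2z^{-3}\lesssim\lambda_2^2e^{3R}.$$
Consequently $h'$, $\Omega$ and $1/V$ are all bounded by a fixed power of $\lambda_2e^R$. The prior is flat in $h'$, so $\Pi(h'\le t)\lesssim t$. Thus the shell $j/8\le R<(j+1)/8$ contributes at most $V(\lambda_2e^j)^Ce^{-c\lambda_2j}$. The sum over $j\ge1$ is $o(V)$. ∎

Write $\|\cdot\|_p$ for the posterior $L^p$ norm. Taking $k$ large in Lemma 6 and using $D\lesssim B^3$ gives, for every fixed $p$,
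$$\|\rho\|_p=O_P\big(B^{1/10}\lambda_2^{-1/2}\big). \tag{15}$$
Put $r=b'/b$. We will use the bounds $|r-1|\le\rho$, $|1/r-1|\le\rho$ and $|\alpha'-\alpha|\le(\alpha+n_0)\rho$.

### B.2 A sharper bound for the discount

**Lemma 7.** *Assume (Q1), $D\to\infty$ and $b<2/3$. With $\nu=bN\mu$,*
$$\|r-1\|_2+\|1/r-1\|_2=O_P(\nu^{-1/2}).$$

**Proof.** In this case $n_0\ge a$ and $\lambda_2\asymp bn_0$. By (13), $\ell\lesssim\log B$ and $\mu\asymp B^{-b}$. Hence $\nu\gtrsim\lambda_2B^{1/3}$ and $N\lesssim\nu^3$.

*Step 1: curvature and slope.* Fix $\alpha'$, and let $f(r)=\log p(\mathbf X\mid rb,\alpha')$. By (3), $f$ is concave. For $|r-1|\le1/4$,
$$c_1/2\le-f''(r)\le C(c_1+b^2K).$$
Lemma 2 gives $c_1\ge m_2(N)\gtrsim\nu$ with probability tending to one. It also gives $\mathbb Ec_1\le b\,\mathbb EK\lesssim\nu$. So, at an arbitrarily small cost in probability, we may assume for a constant $M\ge1$ that
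$$\nu/M\le-f''(r)\le M\nu\qquad\text{for all }\alpha'\text{ and }|r-1|\le1/4.$$

Let $U(\alpha')=f'(1)$. At $\alpha'=\alpha$ this is a score, so $\mathbb EU(\alpha)^2=-\mathbb Ef''(1)\lesssim\nu$. Since $d>1/3$,
$$|U(\alpha')-U(\alpha)|=b|\alpha'-\alpha|\sum_{l<K}\frac l{(\alpha+ld)(\alpha'+ld)}\le18\,bn_0\ell\rho.$$
By (15), $\|U\|_p=O_P(\sqrt\nu+\sqrt{\lambda_2}B^{1/10}\log B)=O_P(\sqrt\nu)$ for every $p$.

*Step 2: negligible sets.* Each of the sets
$$\{\rho>N\},\qquad \{|U|>\nu/(16M)\},\qquad \{h'<N^{-11}\}$$
has posterior probability $O_P(N^{-3})$. For the first two, use Markov's inequality with large $p$. The third has prior mass $O(N^{-11})$, and Lemma 4 applies with $D^6/V\lesssim N^8$.

Consider the remaining points with $|r-1|>1/4$. There concavity gives $f(r)\le f(1)-\nu/(64M)$. Given $\alpha'$, the prior density at such a point is at most $N^C$ times its value at $r=1$, and $r$ ranges over an interval of length $s\le N$.

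On the other hand, (5) and (Q1) show that this density varies by only a bounded factor on $|r-1|\le1/4$. Also $f(r)\ge f(1)-2$ on $|r-1|\le1/\nu$. So the remaining points have posterior probability at most $N^Ce^{-\nu/(64M)}=O(N^{-3})$.

By Cauchy–Schwarz and (15), all these sets together contribute $O_P(N^{1/5-3/2})=O_P(1/\nu)$ to the squared norms.

*Step 3: the main part.* Suppose $|U|\le\nu/(16M)$, and consider the density proportional to $e^f$ on $|r-1|\le1/4$. Its mode $\hat r$ satisfies $|\hat r-1|\le M|U|/\nu$. Integration by parts gives
$$\frac\nu M\,\mathbb E(r-\hat r)^2\le\mathbb E\big[-(r-\hat r)f'(r)\big]\le1.$$
The prior changes this density by a bounded factor. The conditional second moments of $r-1$ and $1/r-1$ are therefore $\lesssim1/\nu+U^2/\nu^2$. Averaging over $\alpha'$ completes the proof. ∎

### B.3 Completion of the proof

By Proposition 1, it suffices to show that $\|\hat H_{\theta'}-\hat H_\theta\|_1=O_P(\epsilon)$. We may argue along subsequences. We change $\alpha$ first and then $b$. By (10),
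$$|\hat H_{b,\alpha'}-\hat H_{b,\alpha}|\le(1+A)\frac{|\alpha'-\alpha|}{\min(\alpha,\alpha')+N}\le\frac{2(1+A)\rho}B. \tag{16}$$

*Case $D=O(1)$.* This is the only case under (Q2). Here $A=O_P(1)$, $B\asymp1$, $\lambda_2\asymp\tau$ and $\mu\asymp1$. By (11) and (16),
$$|\hat H_{\theta'}-\hat H_\theta|\le2(1+A+s)\rho. \tag{17}$$
Now (15) gives the bound $O_P(s\tau^{-1/2})=O_P(\epsilon)$.

*Case $D\to\infty$.* Here $\tau\asymp bN$ and $A=O_P(\log B)$, and (15) reads $\|\rho\|_p=O_P(B^{3/5}\sqrt{s/N})$. So (16) contributes $O_P(\sqrt{s/N})$.

By (11), changing $b$ costs at most
$$2\,\frac{\alpha'+K}N\,s\,|1/r-1|+\frac2N\sum_j\frac{c_j}j\;b\,|r-1|.$$
Let $\omega=B^{-\min(b,2/3)}$. Lemma 2 and (15) give $\|\alpha'+K\|_2/N=O_P(\omega)$. Jensen's inequality gives
$$\sum_jc_j/j\le K\big(1+\log(N/K)\big)=O_P(N\omega^{9/10}).$$

If $b\ge2/3$, the posterior mean of the cost is $O_P(B^{-3/5}\|\rho\|_2)=O_P(N^{-1/2})$. If $b<2/3$, then $\omega\asymp\mu$, and Lemma 7 bounds it by
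$$O_P\big((s\mu+b\mu^{9/10})\nu^{-1/2}\big)=O_P\big(s\sqrt{\mu/\tau}+N^{-1/2}\big).$$
Both bounds are $O_P(\epsilon)$. ∎

## Appendix C. Proof of Theorem 2

It suffices to find a neighbor along a subsequence. We may therefore assume one of three cases:

- **(I)** $N/a\to0$.
- **(II)** $N\gtrsim a$ and $s\mu\gtrsim1$. Here we may further assume that $D=O(1)$ or $b\to0$.
- **(III)** $s\mu\to0$.

### C.1 Two nearby parameters

Suppose $N\to\infty$, and let $t>0$ be bounded. Put $b'=be^{-t}$. In case (I) put $a'=ae^{-t}$, which preserves the rate of pairs. In case (II) put $a'=a$. We claim that
$${\rm KL}=O(\mu\tau t^2),\qquad P_\theta\big(\hat H_{\theta'}-\hat H_\theta\ge c\mu st\big)\to1, \tag{18}$$
where $c$ does not depend on the bound for $t$. The first statement is Lemma 3.

For the second, consider case (I). Since $A=o_P(1)$, expression (10) is at least $-t-o_P(t)$. By (11) and $b\psi_1(b)>1+s/2$, lowering $b$ then adds at least $(1-o(1))(1+s/2)t$.

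In case (II), (11) shows that the increase is at least $(K/N)(s'-s)\ge m_1(N)st/N$. Lemma 2 gives $m_1(N)\gtrsim N\mu$ with probability tending to one. This proves (18).

### C.2 Part (a)

*Cases (I) and (II).* Here $\epsilon\asymp s\sqrt{\mu/\tau}$. Take $t=L(\mu\tau)^{-1/2}$ for a large constant $L$.

The product $\mu\tau$ increases with $N$ and is $\asymp s^2$ at $N^*$, so $t=O(1/s)$. Also $b\log D\le\log s+O(1)$, so $\mu'\asymp\mu$. Thus $\theta'$ is a neighbor.

Lemma 1 bounds the $P_\theta$-means of both conditional variances of $H$ by $C\epsilon^2$, with $C$ independent of $L$. Indeed, in case (I) they are $O(s^2/a)=o(\epsilon^2)$. In case (II), $t\to0$, and one may take $\kappa=2D$ when $D=O(1)$ and $\kappa=2$ when $b\to0$.

Combining this with (12) and (18), we obtain a set of datasets of $P_\theta$-probability at least $1/2$ on which:

- both conditional standard deviations of $H$ are at most $C_0\epsilon$;
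- the two conditional means differ by at least $c_0L\epsilon$;
- $Z\ge c_L>0$.

Here $C_0$ and $c_0$ do not depend on $L$. Choose $L$ with $c_0L\ge4C_0+2$. For each such dataset, $T$ is at distance at least $(2C_0+1)\epsilon$ from one of the two conditional means. Chebyshev's inequality then gives
$$P_\theta(|T-H|\ge\epsilon)+P_{\theta'}(|T-H|\ge\epsilon)\ge3c_L/8.$$

*Case (III).* Here $\epsilon\asymp s/\sqrt N$ and $N/a\to\infty$, and we take $\theta'=\theta$. By (7), (8) and the law of total variance,
$$(a+n)^2\,\mathbb E\delta_n^2\ge\psi_1(b)-\psi_1(a)-\mathbb E\psi_1(J_n+b)-\operatorname{var}H.$$
The first term is at least $s^2$. The second and fourth are $O(s/a)=o(s^2)$.

Since $\mu_N\to0$, both $N\pi_{X_{N+1}}$ and $J_N$ tend to infinity in probability. The third term decreases with $n$, so it too is $o(s^2)$, uniformly in $n\ge N$. Hence $\mathbb E(H-\hat H_\theta)^2\gtrsim s^2/N$.

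The fourth central moment of $\log\pi_{X_{n+1}}$ is at most $\psi_3(b)+3\psi_1(b)^2\lesssim s^4$. So $\mathbb E\delta_n^4\lesssim s^4/(a+n)^4$. Burkholder's and Minkowski's inequalities then give $\mathbb E(H-\hat H_\theta)^4\lesssim s^4/N^2$.

Let $\tilde H$ be a conditionally independent copy of $H$ given $\mathbf X$. The Paley–Zygmund inequality gives $P(|H-\tilde H|\ge2c\epsilon)\ge2c$ for some $c>0$. Therefore $P(|T-H|\ge c\epsilon)\ge c$.

### C.3 Parts (b) and (c)

An estimator may ignore extra observations. Also, the condition $\epsilon'\asymp\epsilon$ in the definition of a neighbor is automatic when $N=O(N^*)$. So (b) follows from (a), applied at sample size $\max(N,\lceil N^*\rceil)$.

For (c), enlarge $N$ if necessary so that $(N^*)^{9/10}\le N=o(N^*)$. Then $\mu\asymp1$, $\tau/s^2\to0$ and $s^2/N\to0$, and we are in case (I) or (II).

Take $t=L/s$ in (18). The two laws of $\mathbf X$ merge in total variation. Both conditional variances tend to zero in probability, by Lemma 1. For $L$ large, the conditional means differ by at least $2\delta+1$ with probability tending to one. The two error probabilities therefore sum to at least $1-o(1)$. ∎

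## Appendix D. Proof of Theorem 3

Here $n_0=N$, $z\to0$, $D\to1$ and $\sigma\asymp\epsilon$. Define
$$I_1=\frac{\lambda_1}2,\qquad I_2=\frac{(1+b)\tau}6,\qquad \xi_1=\sqrt{I_1}\,(x-y),\qquad \xi_2=-\frac{\sqrt{I_2}}{1+b}\,y.$$
Since $\liminf d>0$ and $\alpha\to\infty$, every compact set of values of $\xi=(\xi_1,\xi_2)$ is eventually admissible. The prior density is asymptotically constant on such a set.

*Step 1: the likelihood.* For $j=1,2$, let
$$W_j=I_j^{-1/2}\sum_{n<N}\big(\mathbf 1\{J_n=j\}-P_\theta(J_n=j\mid\mathcal F_n)\big).$$
By Lemma 2, the compensators are $I_j(1+o_P(1))$. The conditional probability of any repeat is at most $z$. So the predictable covariance of $W=(W_1,W_2)$ tends to the identity, and its increments tend uniformly to zero. The martingale central limit theorem gives $W\Rightarrow\mathcal N(0,{\rm Id})$.

Fix $\xi$, and write $Z=\prod_n(1+\eta_n)$ as a product of one-step ratios. We claim that
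$$\eta_n=\sum_{j=1,2}\xi_jI_j^{-1/2}\mathbf 1\{J_n=j\}+e_n,\qquad \sum_n\mathbb Ee_n^2\to0. \tag{19}$$
We have $x=y+o(\tau^{-1/2})$ and $|y_n-y|\lesssim z|y|=o(\lambda_1^{-1/2})$. Consider each type of step.

- If $J_n=1$, the log ratio is $x-y_n=(\xi_1+o(1))I_1^{-1/2}$.
- If $J_n=2$, it is $\frac b{1+b}x-y_n+O(x^2)=(\xi_2+o(1))I_2^{-1/2}$.
- Steps with $J_n\ge3$ have $\eta_n^2=O(1/\tau)$, and their expected number is $O(z\tau)$ by Lemma 2.
- By Cauchy–Schwarz, new symbols contribute to $\sum\mathbb E\eta_n^2$ at most $z/(1-z)$ times the bounded contribution of the repeats.

This proves (19). The $\eta_n$ are martingale differences, so
$$\sum\eta_n=\xi\cdot W+o_P(1),\qquad \sum\eta_n^2=|\xi|^2+o_P(1),\qquad \max|\eta_n|=o_P(1).$$
Hence $Z-\tilde Z\to0$ in probability, where $\tilde Z=\exp(\xi\cdot W-|\xi|^2/2)$.

*Step 2: the posterior.* The nonnegative variables $Z$ have mean one, as does their limit in law. They are therefore uniformly integrable. Thus $\mathbb E[|Z-\tilde Z|;\,|W|\le M]\to0$ for each $\xi$ and $M$.

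By dominated convergence, $\int|Z-\tilde Z|\,d\xi\to0$ in probability over every compact set. Lemma 6 makes the posterior of $\xi$ tight. Its total variation distance from $\mathcal N(W,{\rm Id})$ therefore tends to zero in probability.

*Step 3: the entropy.* By (10), (11) and $A=o_P(1)$, uniformly on compact sets,
$$\hat H_{\theta'}-\hat H_\theta=y-b\psi_1(b)\,x+o_P(\epsilon)=\sigma\xi_2+o_P(\sigma).$$
By (17) and Lemma 6, the left side divided by $\sigma$ has posterior second moment $O_P(1)$. Hence $\hat H_{\rm PYM}=\hat H_\theta+\sigma W_2+o_P(\sigma)$.

Finally, Lemma 1 gives $\mathbb E_\theta\operatorname{var}_{\theta'}(H\mid\mathbf X)=O(s^2/a)=o(\sigma^2)$, uniformly on compact sets. So $H$ may be replaced by $\hat H_\theta$ under $P_\theta$, and by $\hat H_{\theta'}$ under the posterior. Both limits follow. ∎

## Appendix E. Proof of Theorem 4

In this appendix $\theta$ is the variable of integration. Put $L=\hat H_{\rm Ma}$, so that $\log N\le L\le2\log N$, and put $r=b\binom K2/(\alpha+K)$. Since $K=N-\Delta$, the evidence is
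$$b^\Delta\prod_{l<K}\Big(1-\frac{lb}{\alpha+l}\Big)\prod_{n=K}^{N-1}\frac1{\alpha+n}=\binom K2^{-\Delta}r^\Delta e^{-r}\,\Phi,\qquad 0\le-\log\Phi\le\frac{rN+\Delta^2}\alpha.$$
Thus $\hat H_{\rm PYM}$ is the ratio of the integrals of $\hat H_\theta$ and of $1$ against $r^\Delta e^{-r}\Phi\,d\Pi/\Gamma(\Delta)$. By (4), $0\le\hat H_\theta\le h+\ell$.

*The region $\alpha\le N$.* If $b\ge1/2$, then $N/10\le r\le N$ and $h\lesssim\log N$. The contribution to either integral is $O(N^\Delta e^{-N/10}\log^2N)\to0$.

If $b<1/2$, then $u\ge s/2$. The assumption on $q$ gives $q(\gamma)\,du\lesssim v^2\,db$. Also $(1+\hat H_\theta)/h\lesssim\log N$, $v\lesssim\log N$ and $db\lesssim dr/N$. The contribution is $O(\Delta\log^4N/N)\to0$.

*The region $\alpha>N$.* Here $h\ge\log N$, $\ell\le1$ and $A=(N+\Delta s)/(\alpha+N)$. So $\hat H_\theta/h\to1$ uniformly.

Substitute $u=Lt$, and for fixed $u$ change variables from $v$ to $r$. Then $|dv|=\Upsilon\,dr/r$, where $\Upsilon=(\alpha+K)\psi_1(a)\le2$. Regard $r$ as a ${\rm Gamma}(\Delta,1)$ variable. Up to a factor $1+o(1)$, the two integrals become
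$$L\int_0^\infty\mathbb E\big[q(\gamma)\Phi\Upsilon;\ \alpha>N\big]\,dt\qquad\text{and}\qquad\int_0^\infty\mathbb E\Big[q(\gamma)\Phi\Upsilon\,\frac Lh;\ \alpha>N\Big]\,dt.$$

The second moment of $\log(r/\Delta)$ is bounded uniformly in $\Delta$. For fixed $t$ we have $s\le Lt+1$ and
$$\log(\alpha+K)=L-\log s-\log(r/\Delta)+o(1).$$
The hypothesis $\Delta^2\log N=o(N)$ now gives $\Delta N/\alpha\to0$ in probability. Therefore, in probability,
$$\Phi\to1,\qquad \Upsilon\to1,\qquad \frac hL\to1+t,\qquad \gamma\to\frac t{1+t}.$$

We also have $L/h\le2$, $v/L\le2+|\log(r/\Delta)|$ and $q(\gamma)\lesssim(v/Lt)^2$. Both expectations are thus $\lesssim\min(1,t^{-2})$, and dominated convergence gives
$$\frac{\hat H_{\rm PYM}}L\to\frac{\int_0^\infty q\big(\frac t{1+t}\big)\,dt}{\int_0^\infty q\big(\frac t{1+t}\big)\frac{dt}{1+t}}=\kappa_q.\qquad∎$$
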